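\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newcommand{\alg}{\textsc{Reserve}}
\newcommand{\algo}{\textsc{Reserve2}}

\begin{document}

\title{Online Call Control with Asymptotic Ratio 45/22 in Cellular Networks
and 5/3 in Triangle-Free Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the online call control problem, a wireless network has $\omega$
frequencies and calls arrive one by one at its cells. A call is either
rejected or permanently given a frequency that is unused in its cell and in
the neighboring cells. The goal is to accept as many calls as possible. For
cellular networks, the best known competitive ratios were $7/3$ for
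deterministic algorithms with large $\omega$ and $16/7$ for randomized
algorithms, against a lower bound of 2. We give a deterministic algorithm
whose competitive ratio is at most $45/22+O(1/\omega)$, where $45/22<2.046$.
For triangle-free cellular networks that are known in advance, we give a
deterministic algorithm with ratio at most $5/3+O(1/\omega)$. As
$\omega\to\infty$, this improves the previous ratio $9/4$ and matches the
known lower bound. Randomized versions of the two algorithms achieve $45/22$
and $5/3$ for every $\omega\ge1$ against an oblivious adversary.
\end{abstract}

\textbf{Keywords:} Online algorithms, Call control, Cellular networks,
Triangle-free cellular networks, Dominating sets

\section{Introduction}

A wireless network based on frequency division multiplexing is divided into
cells, and each call is carried on a frequency chosen by the base station of
its cell. Distant calls may share a frequency, but two calls in the same cell
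or in neighboring cells may not. This constraint leads to two optimization
problems. The \textit{frequency assignment problem} asks for the smallest
spectrum that serves all calls. The \textit{call control problem}, which is
the subject of this paper, fixes the spectrum and asks for the largest number
of calls that can be served.

\medskip
\noindent\textbf{Problem Statement:}

A \textit{cellular network} is a set of cells of the hexagonal tiling of the
plane, two cells being neighbors if they share a side. As a graph, it is an
induced subgraph of the triangular lattice. It is \textit{triangle-free} if no
three of its cells are pairwise neighbors. The network and the number $\omega$
of frequencies are given in advance. A finite sequence $\sigma$ of requests
then arrives, each at some cell. Before seeing the next request, the algorithm
must reject the current one or assign it a frequency that is not used in that
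cell or in a neighbor. Accepted calls last forever and keep their frequencies.
The profit is the number of accepted requests.

\medskip
\noindent\textbf{Performance Measure:}

Write $A(\sigma)$ for the profit of an online algorithm $A$ and $O(\sigma)$
for the optimal offline profit. The algorithm is $c$-competitive if
$O(\sigma)\le c\,A(\sigma)$ for all $\sigma$. For a randomized algorithm,
$A(\sigma)$ is the expected profit on a sequence fixed in advance, that is, the
adversary is oblivious. As in~\cite{CCHLTZ10}, deterministic algorithms are
evaluated when the bandwidth is large, and we use the asymptotic competitive
ratio
$$R_A^\infty=\limsup_{\omega\to\infty}\ \sup_{\sigma\neq\emptyset}
\frac{O(\sigma)}{A(\sigma)}.$$
Our upper bounds hold for all sequences, so they also apply when only long
sequences are considered.

\medskip
\noindent\textbf{Related Works:}

Offline frequency assignment in cellular networks is NP-hard and can be
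approximated within $4/3$~\cite{MR00}. Its online version has absolute
competitive ratio exactly 2~\cite{CCYZ10}. Triangle-free cellular networks
have better colorings than general ones. For instance, \v{S}parl and
\v{Z}erovnik~\cite{SZ04} showed that they have a homomorphism to the 5-cycle.

Pantziou, Pentaris and Spirakis~\cite{PPS02} studied greedy and randomized
algorithms for online call control in general interference graphs. For
cellular networks, Caragiannis, Kaklamanis and Papaioannou obtained the
randomized ratio 2.651 with one frequency~\cite{CKP02}. They later obtained
$16/7$ with any number of frequencies, together with a randomized lower bound
of 2~\cite{CKP08}. Ye, Han and Zhang~\cite{YHZ10} gave a deterministic
algorithm with asymptotic ratio $5/2$ and a deterministic lower bound of 2.

The closest work is that of Chan, Chin, Han, Lam, Ting and
Zhang~\cite{CCHLTZ10} (see also~\cite{ZCTCHL12}). Their algorithm CACO has
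asymptotic ratio $7/3$. It gives a private set of frequencies to each of the
three color classes and shares a fourth set among all cells, and they showed
that no other sizes for these sets do better. For triangle-free cellular
networks they proved an upper bound of $9/4$ and a lower bound of $5/3$. They
asked for both gaps to be closed. We know of no later improvement of these
bounds.

\medskip
\noindent\textbf{Our Contributions:}

For cellular networks, we give a deterministic algorithm with asymptotic
competitive ratio at most $45/22$ (Theorem~\ref{thm:main}). The distance to
the lower bound thus drops from $1/3$ to $1/22$. We do not close this remaining
gap. A randomized version is $45/22$-competitive for every $\omega$
(Theorem~\ref{thm:random}), which improves on $16/7$. For triangle-free
cellular networks we close the gap: the best asymptotic deterministic ratio
and the best randomized ratio on this class both equal $5/3$
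(Theorem~\ref{thm:tf}).

\section{Call Control in Cellular Networks}\label{sec:cell}

We divide the spectrum into bands and allow each band to be used only in a
bipartite set of cells, called a pattern. Three ingredients come from earlier
work. Restricting calls to a chosen set of cells is the idea behind the
``classify and randomly select'' algorithms of~\cite{PPS02,CKP08}. Filling a
band from its two ends, and letting cells compensate their neighbors in the
analysis, both appear in~\cite{CCHLTZ10}. What we add is a combination of
patterns from two different colorings, and a reduction of the analysis to an
inequality about dominating sets.

Let $e_k$ be the unit vector at angle $k\pi/3$, with indices modulo 6, so that
$e_{k+3}=-e_k$ and $e_{k-1}+e_{k+1}=e_k$. We write $(i,j)$ for the cell with
center $ie_0+je_1$. The possible neighbors of a cell $v$ are the six cells
$v+e_k$. The \textit{color} of $(i,j)$ is $(i-j)\bmod 3$, and its
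\textit{class} is $(i\bmod 2,\,j\bmod 2)$. A step $e_k$ changes the color by
$(-1)^k$. Neighbors differ both in color and in class. We use twelve patterns.
\begin{itemize}
\item A \textit{private pattern} consists of all cells of one color. There are
three, each of weight 3.
\item A \textit{honeycomb pattern} consists of all cells of two colors. There
are three, each of weight 2.
\item A \textit{line pattern} consists of all cells of two classes. There are
six, each of weight 5.
\end{itemize}
A cell $v$ lies in one private pattern, where it has no neighbors. It lies in
two honeycomb patterns, where its possible neighbors are
$v+e_0,v+e_2,v+e_4$ and $v+e_1,v+e_3,v+e_5$, respectively. It lies in three line
patterns, one for each \textit{direction} $e_k$ with $k=0,1,2$, where its
possible neighbors are $v\pm e_k$.

List the patterns as $P_1,\dots,P_m$, repeating each as many times as its
weight. Then
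$$m=3\cdot3+3\cdot2+6\cdot5=45,$$
and every cell lies in exactly $q=3+2\cdot2+3\cdot5=22$ members of the list.
Split each $P_b$ into two independent sets, its \textit{lower side} and its
\textit{upper side}. One side may be empty.

Let $N=\lfloor(\omega-3(q-1))/m\rfloor$ and assume $N\ge1$. Choose pairwise
disjoint sets of frequencies as follows: \textit{bands} $F_1,\dots,F_m$ of
size $N$, and one \textit{starting set} of size $q-1$ for each color. Each
cell keeps a \textit{stock} of frequencies that it has reserved but not yet
used. Initially the stock is the starting set of its color. For $v\in P_b$, a
counter $x_{v,b}$, initially 0, records how many frequencies $v$ has reserved
from $F_b$.

\begin{algorithm}
\caption{\alg: handling a request at cell $v$}
\begin{algorithmic}[1]
\If{the stock of $v$ is empty} \Comment{$v$ runs a \textit{round}}
  \For{each $b$ with $v\in P_b$}
    \If{$x_{v,b}<N$, and $x_{v,b}+x_{u,b}<N$ for all neighbors $u\in P_b$ of $v$}
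      \State $x_{v,b}\gets x_{v,b}+1$
      \If{$v$ is on the lower side of $P_b$}
        \State add the $x_{v,b}$-th smallest frequency of $F_b$ to the stock
      \Else
        \State add the $x_{v,b}$-th largest frequency of $F_b$ to the stock
      \EndIf
    \EndIf
  \EndFor
\EndIf
\If{the stock of $v$ is not empty}
  \State remove a frequency from the stock and assign it to the request
\Else
  \State reject the request
\EndIf
\end{algorithmic}
\end{algorithm}

Two neighbors $u,v\in P_b$ use opposite ends of $F_b$, and the algorithm keeps
$x_{u,b}+x_{v,b}\le N$. Neighbors also have different starting sets. Hence no
interference occurs.

The analysis has three steps. Fact~\ref{fact:run} describes the final state of
the algorithm. Lemma~\ref{lem:reduce} shows that this state is an average of
configurations in which every pattern carries a dominating set.
Lemma~\ref{lem:dom} bounds the total size of such dominating sets from below.

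Fix a request sequence and an optimal offline solution. Let $R_v$ be the
number of requests at $v$, of which the algorithm accepts $A_v$ and the optimal
solution accepts $O_v$. Let $k_v$ be the number of rounds run by $v$, and put
$\ell_v=\min\{k_v,N\}$. From now on, $x_{v,b}$ denotes the final value of the
counter.

\begin{fact}\label{fact:run}
For all $b$ and all $v\in P_b$,
\begin{equation}\label{eq:state}
\begin{gathered}
0\le x_{v,b}\le\ell_v,\quad\text{and}\\
x_{v,b}<\ell_v\ \text{ only if }\ x_{v,b}+x_{u,b}=N
\text{ for some neighbor $u\in P_b$ of $v$.}
\end{gathered}
\end{equation}
If $k_v=0$, then $A_v\ge O_v$. If $k_v\ge1$, then
$A_v\ge\sum_{b:\,v\in P_b}x_{v,b}$ and $O_v/\omega\le\ell_v/N$.
\end{fact}
\begin{proof}
A counter grows by at most one per round and never exceeds $N$, so
$x_{v,b}\le\ell_v$. If $x_{v,b}<\ell_v$, then some round did not increase this
counter although it was below $N$. At that time $x_{v,b}+x_{u,b}=N$ for some
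neighbor $u\in P_b$, and neither counter changes afterwards.

If $k_v=0$, then all requests at $v$ are accepted. Suppose $k_v\ge1$. Between
requests the stock has at most $q-1$ frequencies, because a round starts from
an empty stock, adds at most $q$ frequencies, and uses one at once if it adds
any. The stock had $q-1$ frequencies initially, so $A_v\ge\sum_b x_{v,b}$.

The first round is preceded by $q-1$ requests at $v$. Each request that starts
a round is followed by at most $q-1$ consecutive requests at $v$ that do not.
Since $m\ge2q-1$,
$$O_v\le R_v\le q-1+qk_v\le mk_v .$$
With $\omega\ge mN$ and $O_v\le\omega$, this gives
$O_v/\omega\le\min\{k_v/N,1\}=\ell_v/N$.
\end{proof}

A \textit{dominating set} of a set $X$ of cells is a subset $M\subseteq X$ such
that each cell of $X$ is in $M$ or has a neighbor in $M$. We call the list
$P_1,\dots,P_m$ \textit{good} if
\begin{equation}\label{eq:good}
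\sum_{b=1}^m|M_b|\ \ge\ q\,|I|
\end{equation}
whenever $S$ is a finite set of cells, $I\subseteq S$ is independent, and $M_b$
is a dominating set of $S\cap P_b$ for each $b$.

\begin{lem}\label{lem:reduce}
Suppose that the list is good. Let $N>0$, and let the numbers
$\ell_v\in[0,N]$, finitely many of them nonzero, and $x_{v,b}$
satisfy~\eqref{eq:state}. If an interference-free assignment with $\omega$
frequencies serves $O_v$ calls at each cell $v$, and $O_v/\omega\le\ell_v/N$
for all $v$, then
$$\sum_b\sum_{v\in P_b}x_{v,b}\ \ge\ \frac{qN}{\omega}\sum_vO_v .$$
\end{lem}
\begin{proof}
After dividing $\ell_v$ and $x_{v,b}$ by $N$, we may assume $N=1$. All subsets
of $[0,1)$ below are finite unions of intervals, and $\mu$ denotes length. Let
$I_v$ be the union of the intervals $[(f-1)/\omega,f/\omega)$ over the
frequencies $f\in\{1,\dots,\omega\}$ that the assignment uses at $v$. Then
$\mu(I_v)=O_v/\omega$, and neighbors have disjoint sets. Choose $S_v$ with
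$I_v\subseteq S_v\subseteq[0,1)$ and $\mu(S_v)=\ell_v$.

Fix $b$. For $v\in P_b$ we construct sets $T_{v,b}\subseteq S_v$ of length
$x_{v,b}$ such that
\begin{equation}\label{eq:cover}
\text{each point of $S_v$ lies in $T_{v,b}$, or in $T_{u,b}$ for some neighbor
$u\in P_b$ of $v$.}
\end{equation}
Call an edge $uv$ inside $P_b$ \textit{tight} if $x_{u,b}+x_{v,b}=1$. There are
finitely many tight edges. If $v$ is on no tight edge, then $x_{v,b}=\ell_v$
by~\eqref{eq:state}, and we take $T_{v,b}=S_v$.

In each remaining component of the graph of tight edges, take a spanning tree
with root $r$, and let $c$ be a child of $r$. We have
$$\mu(S_r\setminus S_c)\le1-\ell_c\le1-x_{c,b}=x_{r,b}\le\mu(S_r).$$
So we can choose $T_{r,b}$ of length $x_{r,b}$ with
$S_r\setminus S_c\subseteq T_{r,b}\subseteq S_r$. Now go down the tree. If $v$
has parent $u$, then
$$\mu(S_v\setminus T_{u,b})\le1-x_{u,b}=x_{v,b}\le\mu(S_v),$$
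and we choose $T_{v,b}$ of length $x_{v,b}$ with
$S_v\setminus T_{u,b}\subseteq T_{v,b}\subseteq S_v$. This
gives~\eqref{eq:cover} at every cell other than the root. It also holds at the
root, since $S_r\setminus T_{r,b}\subseteq S_c\setminus T_{r,b}\subseteq T_{c,b}$.

For $t\in[0,1)$, put
$$I(t)=\{v:t\in I_v\},\quad S(t)=\{v:t\in S_v\},\quad
M_b(t)=\{v\in P_b:t\in T_{v,b}\},$$
where we take $S_v=\emptyset$ if $\ell_v=0$. Then $I(t)$ is an independent
subset of the finite set $S(t)$. By~\eqref{eq:cover}, $M_b(t)$ is a dominating
set of $S(t)\cap P_b$. Hence $\sum_b|M_b(t)|\ge q|I(t)|$, and integrating over
$t$ proves the lemma.
\end{proof}

It remains to show that our list is good. Fix $S$, $I$ and dominating sets as
in~\eqref{eq:good}. We may assume that all copies of a pattern $P$ have the
same dominating set $M_P$, by taking a smallest one among them. We say that
each $v\in M_P$ \textit{holds a token} in $P$. The token has the weight of $P$,
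and it \textit{covers} $v$ and the neighbors of $v$ in $S\cap P$. A token is
\textit{idle} if it covers no cell of $I$. Every cell of $S$ is covered in each
of its patterns. In particular, it holds a token in its private pattern. We
must show that the tokens have total weight at least $22|I|$.

Let $D=S\setminus I$. The neighbors of a cell that lie in $I$ are its
\textit{$I$-neighbors}. They are pairwise nonadjacent, so each $v\in D$ is of
exactly one of four types:
\begin{itemize}
\item \textit{plain}, if it has at most one $I$-neighbor;
\item \textit{straight}, if its $I$-neighbors are $v+e_k$ and $v-e_k$ for some $k$;
\item \textit{bent}, if its $I$-neighbors are $v+e_{k-1}$ and $v+e_{k+1}$ for
some $k$, in which case the lattice point $v+e_k$ is its \textit{apex};
\item \textit{full}, if it has three $I$-neighbors.
\end{itemize}
These four terms refer only to cells of $D$. The $I$-neighbors of a bent or
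full cell $v$ have the same color. The honeycomb pattern containing them and
$v$ is the \textit{near pattern} of $v$. The other honeycomb pattern containing
$v$ is its \textit{far pattern}. Tokens of $v$ in these patterns are its
\textit{near token} and \textit{far token}. A far token is always idle. A bent
or full cell is \textit{exclusive} if it holds a near token and no other token
in that pattern covers any of its $I$-neighbors.

\begin{fact}\label{fact:full}
Let $y$ be a full cell.
\begin{enumerate}
\item[(a)] Every neighbor $z\in D$ of $y$ is bent or full and has the same far
pattern as $y$. If $z$ is bent, then $y$ is its apex.
\item[(b)] If $z,z'\in D$ are distinct neighbors of $y$ and $z$ holds a near
token, then $z'$ is not exclusive. In particular, $y$ has at most one exclusive
neighbor.
\end{enumerate}
\end{fact}
\begin{proof}
The $I$-neighbors of $y$ occupy alternate positions around $y$ and have one
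color $c$. So the two common neighbors of $y$ and $z$ are in $I$. Thus $z$ is
full, or bent with apex $y$. The far patterns of $y$ and $z$ both consist of
the two colors other than $c$. This proves (a).

In (b), $z$ and $z'$ have the same color and therefore the same near pattern.
The $I$-neighbor of $y$ that lies between them is adjacent to both, and the near
token of $z$ covers it.
\end{proof}

Call a cell \textit{poor} if it is exclusive, holds no far token, and is either
full or bent with a full apex. Its \textit{base} is the cell itself in the
first case and its apex in the second. For each poor cell, choose a token that
covers the base in the far pattern of the base. The holder of this token is the
\textit{sponsor} of the poor cell. The sponsor is the base or a neighbor of the
base in $D$. By Fact~\ref{fact:full}(a), it is bent or full and the chosen
token is its far token. In particular, no cell sponsors itself.

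\begin{fact}\label{fact:sponsor}
A sponsor that holds a near token sponsors at most one cell. Any other sponsor
sponsors at most two cells if it is bent, and at most four if it is full.
\end{fact}
\begin{proof}
Let $s$ sponsor $z$. There are two possibilities.
\begin{itemize}
\item The base of $z$ is $z$ or $s$.

Then $z$ is an exclusive neighbor of $s$, and one of the two is full. If $s$ is
full, there is at most one such $z$ by Fact~\ref{fact:full}(b). If $s$ is bent,
then $z$ is full, so it is the apex of $s$ by Fact~\ref{fact:full}(a). Again
there is at most one such $z$.

\item The base of $z$ is a third cell $y$.

Then $s$ and $z$ are distinct neighbors in $D$ of the full cell $y$. By
Fact~\ref{fact:full}(b), $s$ holds no near token, and $y$ determines $z$. The
cell $s$ has at most one full neighbor $y$ if it is bent, and at most three if
it is full.
\end{itemize}
Adding the two counts gives the claim.
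\end{proof}

\begin{lem}\label{lem:dom}
The list $P_1,\dots,P_{45}$ is good.
\end{lem}
\begin{proof}
Give each cell of $S$ a balance equal to the total weight of its tokens, and
apply the following rules.
\begin{enumerate}
\item[(R1)] For each $u\in I$ and each of the six patterns $P$ containing $u$,
withdraw the weight of $P$, in equal shares, from the holders of the tokens
that cover $u$ in $P$.
\item[(R2)] For each idle token in a line pattern, its holder pays 1 to every
cell that the token covers.
\item[(R3)] Each poor cell receives 1 from its sponsor.
\item[(R4)] If a bent cell $z$ has the $I$-neighbor $z+e_k$, and $z-e_k$ is a
straight cell, then $z$ pays 1 to $z-e_k$.
\end{enumerate}
Rule (R1) withdraws exactly $22|I|$, and the other rules preserve the sum of
the balances. So it suffices to show that all final balances are nonnegative.

Define the \textit{surplus} of a token as its weight minus what is paid on its
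account under (R1) and (R2). A token that covers at most one cell of $I$ has
nonnegative surplus. For an idle line token this holds because it has weight 5
and pays at most 3. The private token of a cell of $D$ has surplus 3, and a far
token has surplus 2. The only tokens that cover two or more cells of $I$ are
the following.
\begin{center}
\begin{tabular}{l|l}
token & surplus at least\\ \hline
line token of a straight cell, towards its $I$-neighbors & $-5$\\
near token of a bent cell & $-2$ if exclusive, $-1$ otherwise\\
near token of a full cell & $-4$ if exclusive, $-3$ otherwise
\end{tabular}
\end{center}
The better bounds for a cell that is not exclusive hold because one of its
$I$-neighbors is covered at least twice and costs it at most 1.

Cells of $I$ and plain cells hold none of these tokens and pay nothing under
(R3) or (R4). Their balances are therefore nonnegative. We check the other
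three types.

\begin{enumerate}
\item The cell $v$ is straight, say with $I$-neighbors $v\pm e_0$.

Its tokens have total surplus at least $3-5=-2$, and it pays nothing under (R3)
or (R4). Take a token that covers $v$ in its line pattern of direction $e_1$.
If this token is idle, then $v$ receives 1 by (R2). Otherwise, since $v$ and
$v\pm e_1$ are not in $I$, we may assume by symmetry that the token is held by
$z=v+e_1$ and that $z+e_1\in I$. Also $z+e_5=v+e_0$ is in $I$, while
$z+e_3=v+e_2$ is not. So $z$ is bent, and it pays 1 to $v=z-e_1$ by (R4).

The mirror image of this argument gives $v$ another unit from direction $e_2$.
Its balance is thus at least $-2+1+1=0$.

\item The cell $y$ is full. It pays nothing under (R4).
\begin{enumerate}
\item It holds no near token. If it holds a far token, its balance is at least
$3+2-4>0$ by Fact~\ref{fact:sponsor}. Otherwise it sponsors nobody, and its
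balance is at least 3.
\item It holds a near token and a far token. It sponsors at most one cell, so
its balance is at least $3-4+2-1=0$.
\item It holds a near token and no far token. It sponsors nobody. If it is not
exclusive, its balance is at least $3-3=0$. If it is exclusive, then it is
poor, and its balance is at least $3-4+1=0$.
\end{enumerate}

\item The cell $z$ is bent, say with $I$-neighbors $z+e_1$ and $z+e_5$. It pays
at most 2 under (R4).
\begin{enumerate}
\item It is not exclusive. If it is a sponsor, its far token pays for the at
most two cells that it sponsors. Its balance is at least $3-1-2=0$.
\item It is exclusive and holds a far token. It sponsors at most one cell, so
its balance is at least $3-2+2-1-2=0$.
\item It is exclusive and holds no far token. It sponsors nobody, and its
tokens have total surplus at least $3-2=1$. We only need to show that it
receives a unit when it pays 2 under (R4).

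In that case $v=z-e_1=z+e_4$ is straight. As $v+e_0=z+e_5$ is in $I$, so is
$v-e_0=z+e_4+e_3$. This cell is adjacent to $z+2e_3=z-2e_0$, so
$z-2e_0\notin I$. The cells $z$ and $z\pm e_0$ are not in $I$ either.

Take a token that covers $z$ in its line pattern of direction $e_0$. If it is
idle, then $z$ receives 1 by (R2). If not, it must be held by the apex $z+e_0$,
and $z+2e_0\in I$. The apex is then a cell of $D$ with the three $I$-neighbors
$z+e_1$, $z+e_5$ and $z+2e_0$. So the apex is full, $z$ is poor, and $z$
receives 1 by (R3).
\end{enumerate}
\end{enumerate}
All balances are nonnegative, which proves~\eqref{eq:good}.
\end{proof}

\begin{thm}\label{thm:main}
In every cellular network, for every $\omega\ge108$ and every request sequence
$\sigma$, algorithm \alg{} satisfies
$$O(\sigma)\ \le\ \frac{45}{22}\cdot\frac{\omega}{\omega-107}\cdot A(\sigma).$$
Its asymptotic competitive ratio is therefore at most $45/22$.
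\end{thm}
\begin{proof}
Delete from the optimal solution all calls at cells with $k_v=0$. By
Fact~\ref{fact:run} and Lemma~\ref{lem:dom}, Lemma~\ref{lem:reduce} applies to
the remaining assignment. Using Fact~\ref{fact:run} again and $qN\le\omega$, we
get
\begin{equation}\label{eq:final}
A(\sigma)\ \ge\ \sum_{v:\,k_v=0}O_v+\sum_b\sum_{v\in P_b}x_{v,b}
\ \ge\ \sum_{v:\,k_v=0}O_v+\frac{qN}{\omega}\sum_{v:\,k_v\ge1}O_v
\ \ge\ \frac{qN}{\omega}\,O(\sigma).
\end{equation}
Here $q=22$ and $N=\lfloor(\omega-63)/45\rfloor\ge(\omega-107)/45$.
\end{proof}

With randomization, a large bandwidth is not needed.

\begin{thm}\label{thm:random}
For every $\omega\ge1$, there is a randomized algorithm for cellular networks
that is $45/22$-competitive against an oblivious adversary.
\end{thm}
\begin{proof}
Choose $b\in\{1,\dots,m\}$ uniformly at random and give the whole spectrum to
$P_b$. Requests outside $P_b$ are rejected. A cell on the lower side uses the
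frequencies in the order $1,2,\dots,\omega$, and a cell on the upper side uses
them in reverse order. A request in $P_b$ is accepted if its cell has a next
frequency in this order and no neighbor uses that frequency.

Let $x_{v,b}$ be the number of requests accepted at $v$ when $b$ is chosen. Put
$N=\omega$ and $\ell_v=\min\{R_v,\omega\}$. Then $x_{v,b}\le\ell_v$ and
$O_v\le\ell_v$. If $x_{v,b}<\ell_v$, then some request at $v$ was rejected
because a neighbor $u\in P_b$ used its next frequency, so
$x_{v,b}+x_{u,b}=\omega$. Thus~\eqref{eq:state} holds. By
Lemmas~\ref{lem:reduce} and~\ref{lem:dom}, the expected profit is
$\frac1m\sum_b\sum_{v\in P_b}x_{v,b}\ge\frac qm\,O(\sigma)$.
\end{proof}

The weights $3,2,5$ are the best possible for this analysis. Give the private,
honeycomb and line patterns arbitrary weights $p,s,r\ge0$ with $3p+3s+6r=1$.
Suppose that the total weight of the tokens is always at least $\rho|I|$. In a
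line pattern, a run of $n$ consecutive cells can be covered by
$\lceil n/3\rceil$ tokens. Consider three choices of $S$.
\begin{itemize}
\item A single cell gives $p+2s+3r\ge\rho$.
\item Let $I=\{(-1,0),(2,0),(0,1),(1,-1)\}$ and $S=I\cup\{(0,0),(1,0)\}$. For
the honeycomb patterns $1+2+2$ tokens suffice, and for the three directions
$4+4+4$ line tokens suffice. Hence $6p+5s+12r\ge4\rho$.
\item Let $S$ consist of the three rows $\{(i,0):-1\le i\le1\}$,
$\{(i,1):-3\le i\le2\}$ and $\{(i,2):-2\le i\le0\}$, and let $I$ consist of
their six ends. The honeycomb patterns are covered by tokens at the cells
$(i,1)$ with $i$ in $\{-1,1\}$, $\{-2,0\}$ and $\{-3,-1,0,2\}$, respectively.
For the three directions $4+6+6$ line tokens suffice. Hence
$12p+8s+16r\ge6\rho$.
\end{itemize}
Adding these inequalities with multipliers 8, 4 and 1 gives
$44(p+s+2r)\ge30\rho$, so $\rho\le22/45$. This is a limit of the domination
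argument. It is not a lower bound on the ratio of the algorithm, since these
dominating sets need not arise together from one request sequence.

\section{Call Control in Triangle-Free Cellular Networks}

Algorithm \alg{} can be run with other patterns. Inequality~\eqref{eq:final}
and the proof of Theorem~\ref{thm:random} use only the following properties of
the list: each pattern is split into two independent sets, each cell is in
exactly $q$ of the $m$ patterns, $m\ge2q-1$, and the list is good. For a
triangle-free network we construct such a list with $m=5$ and $q=3$.

We start from the homomorphism of \v{S}parl and \v{Z}erovnik~\cite{SZ04}. A
short proof is included for completeness.

\begin{lem}[\cite{SZ04}]\label{lem:c5}
The cells of a triangle-free cellular network can be labeled by elements of
$\mathbb Z_5$ so that the labels of any two neighbors differ by $\pm1$.
\end{lem}
\begin{proof}
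Call a cell \textit{inner} if it has two opposite neighbors. Since there are no
triangles, it has no further neighbors. For any other cell $v$, the neighbors
all have the form $v+e_k$ with $k$ even, or all with $k$ odd. Call $v$
\textit{even} or \textit{odd} accordingly, counting isolated cells as even.
Give the even cells of colors $0,1,2$ the labels $0,2,1$, respectively. Give
the odd cells of colors $0,1,2$ the labels $2,1,3$, respectively.

The edges of the network split into maximal straight paths. The interior cells
of these paths are exactly the inner cells, and each lies on only one path. So
we can label the paths separately. An infinite path has at most one prescribed
label and causes no difficulty. A path with $n$ edges, traversed in direction
$e_0$, $e_2$ or $e_4$, leads from an even cell of some color $c$ to an odd cell
of color $c+n$. Modulo 5, the last label minus the first is $1$ if $n=1$, is
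$0$ or $-2$ if $n=2$, and is $-1$ or $-3$ if $n=3$. In each case it is a sum of
$n$ terms $\pm1$. For $n\ge4$, every residue modulo 5 is such a sum. Hence the
labeling extends along the path.
\end{proof}

For $b\in\mathbb Z_5$, let $P_b$ consist of the cells with labels $b$, $b+1$ and
$b+3$. Its upper side consists of the cells with label $b+1$, and its lower
side consists of the others. Both sides are independent. A cell with label $a$
lies in three patterns. In $P_a$ its neighbors have label $a+1$, in $P_{a-1}$
they have label $a-1$, and in $P_{a-3}$ it has no neighbors.

\medskip
\noindent\textbf{Algorithm \algo:} Label the given network as in
Lemma~\ref{lem:c5}, and run \alg{} with these five patterns, $m=5$ and $q=3$.

\begin{lem}\label{lem:dom2}
In a triangle-free cellular network, this list of five patterns is good.
\end{lem}
\begin{proof}
Fix $S$, $I$ and the dominating sets, and define tokens as before, now with
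weight 1. For each $u\in I$ and each of its three patterns, withdraw 1 from the
holder of one token that covers $u$ in that pattern. This withdraws $3|I|$. A
token held by a cell of $I$ covers no other cell of $I$, so cells of $I$ keep a
nonnegative balance.

Let $v\in S\setminus I$ have label $a$. It has no neighbor in $P_{a-3}$, so it
holds an idle token there, with surplus 1. Let $d_+$ and $d_-$ be the numbers
of its $I$-neighbors with labels $a+1$ and $a-1$. Its tokens in $P_a$ and
$P_{a-1}$, if it holds them, have surplus at least $1-d_+$ and $1-d_-$. A cell
has at most three neighbors, so $d_++d_-\le3$. By symmetry, assume
$d_+\ge d_-$. Then $d_-\le1$.
\begin{itemize}
\item If $d_+\le2$, the balance of $v$ is at least $1-1=0$.
\item If $d_+=3$, then $v$ has no neighbor with label $a-1$. It therefore holds
an idle token in $P_{a-1}$ as well, and its balance is at least $1+1-2=0$.
\end{itemize}
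Hence there are at least $3|I|$ tokens.
\end{proof}

\begin{thm}\label{thm:tf}
In every triangle-free cellular network given in advance, for every
$\omega\ge11$ and every request sequence $\sigma$, algorithm \algo{} satisfies
$$O(\sigma)\ \le\ \frac53\cdot\frac{\omega}{\omega-10}\cdot A(\sigma).$$
For every $\omega\ge1$, these networks also have a randomized algorithm that is
$5/3$-competitive against an oblivious adversary. If some cell has three
neighbors, then no deterministic or randomized algorithm has a ratio below
$5/3$, for any $\omega$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:dom2}, inequality~\eqref{eq:final} holds with $q=3$ and
$N=\lfloor(\omega-6)/5\rfloor\ge(\omega-10)/5$. This proves the first claim.
The randomized algorithm of Theorem~\ref{thm:random}, run with the five
patterns, has ratio at most $m/q=5/3$.

The lower bound is due to Chan et al.~\cite{CCHLTZ10}, and their argument
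applies equally to expected profits. Send $\omega$ requests to a cell with
three neighbors, and let $x$ be the expected number accepted. If
$x\le3\omega/5$, this sequence proves the bound. Otherwise, append $\omega$
requests at each of the three neighbors. The optimal profit is then $3\omega$,
and the expected online profit is at most $x+3(\omega-x)<9\omega/5$.
\end{proof}

\section{Concluding Remarks}

The best asymptotic ratio of deterministic online call control is exactly $5/3$
on the class of triangle-free cellular networks known in advance. On general
cellular networks it lies between 2 and $45/22$, and it remains open whether 2
can be attained. Changing the three weights cannot improve our domination
argument. However, Lemma~\ref{lem:reduce} ignores the order in which requests
arrive, so an analysis that uses this order might give a smaller ratio with the
same patterns.

\end{document}
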